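# The most likely shape of a rumor on recursive and plane-oriented recursive trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Fuchs and Yu defined the rumor center of an unordered tree by maximizing a score over the nodes of that tree. We maximize over the tree as well. For random recursive trees with $n$ nodes, this amounts to finding the most likely rooted shape. We prove that its probability lies between $\kappa^{1-n}$ and $(1+o(1))n\kappa^{-n}$ for a constant $\kappa\in(1.90,1.94)$, and that it exceeds $n\kappa^{-n}$ for infinitely many $n$. For these $n$, the most likely shapes have height $O(\sqrt{\ln n})$. When such a tree is observed, the rumor center is the source with probability tending to $1/2$, which is the best possible. For generalized plane-oriented recursive trees with a fixed parameter $r>1$, the largest probability is instead $\exp(-(c_r+o(1))n/\ln n)$, and we identify the constant $c_r>0$.

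## 1 Introduction and Results

Shah and Zaman [12] proposed to locate the source of a rumor by counting, for each infected node, the orders in which the rumor could have spread from it. A node with the highest count is a rumor center. Fuchs and Yu [6] computed the detection probability of this estimator for the grown simple families of increasing trees. They also pointed out that if a node can inform arbitrarily many others, it is natural to count spreading orders up to isomorphism. They characterized the nodes of a given tree which maximize this unordered score.

We ask which *tree* maximizes it. More generally, what is the most likely shape of a rumor, and how likely is it? For the ordered score the answer is the star, since the score rewards small subtrees. For the unordered score the center of a star is as bad as possible, since symmetry is penalized. A good tree needs subtrees which are both small and different, and there are few of those.

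The typical value of the unordered score is well understood. Feng and Mahmoud [4] gave the probability of a shape in a random recursive tree, and Holmgren and Janson [8] proved a central limit theorem for its logarithm. The best previous bound on the largest probability that we know of is $0.96^n$ for large $n$, due to Bäumler et al. [1, Lemma 6.8].

For leaf-labeled binary trees, the corresponding extremal problem was solved by Hammersley and Grimmett [7], and Dickey and Rosenberg [3] extended the solution to any fixed out-degree. No symmetry factor appears there, and the optimal trees are highly symmetric. For uniform plane trees, Olsson [9] showed that the probability of an isomorphism class need not be exponentially small.

**Shapes and Scores.** A *shape* is a rooted unordered unlabeled tree. For a shape $T$, let $|T|$ be its number of nodes and $T_u$ the fringe subtree at the node $u$. The fringe subtrees at the children of the root are the *branches* of $T$. We write $[B_1,\dots,B_k]$ for the shape with branches $B_1,\dots,B_k$. Set
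$$a(T)=|\mathrm{Aut}\,T|\prod_{u}|T_u|.$$
If the distinct branches $B_i$ of $T$ have multiplicities $m_i$, then
$$a(T)=|T|\prod_i m_i!\,a(B_i)^{m_i}.\tag{1.1}$$

Let $\Gamma$ be an unrooted tree with $n$ nodes, and let $\Gamma^v$ be $\Gamma$ rooted at $v$. The ordered and unordered scores of $v$ are
$$R(v,\Gamma)=\frac{n!}{\prod_u|\Gamma^v_u|},\qquad S(v,\Gamma)=\frac{n!}{a(\Gamma^v)}.$$
The second is the number of unordered increasing trees of shape $\Gamma^v$. (The formula in [6] is smaller by a factor $n$, which does not affect its maximizers.) By [12], $v$ maximizes $R$ if and only if all branches of $\Gamma^v$ have size at most $n/2$, and it is the only maximizer if they are all smaller than $n/2$.

**Random Models.** We consider the two grown families with unbounded degrees. In a *recursive tree*, each new node chooses its parent uniformly. In a *generalized plane-oriented recursive tree* (generalized PORT) with parameter $r>1$, it chooses a node of out-degree $k$ with probability proportional to $k+r-1$.

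In either model, let $\mathcal T_n$ be the shape of the tree with $n$ nodes, and put
$$p(T)=P(\mathcal T_{|T|}=T),\qquad M_n=\max_{|T|=n}p(T).$$
For recursive trees, $p(T)=|T|/a(T)$. Hence $(n-1)!\,M_n$ is the largest unordered score of any node in any tree of size $n$.

**Results.** Our main result shows that the two families behave very differently.

**Theorem 1.1.** *(a) (Recursive Trees) Let*
$$\kappa=\inf_T\,(2a(T))^{1/|T|}.$$
*Then $1.90<\kappa<1.94$ and, for all $n\ge1$,*
$$\kappa^{1-n}\le M_n\le 2n\kappa^{-n}.$$
*Moreover, $M_n\le(1+O(e^{-c\sqrt{\ln n}}))\,n\kappa^{-n}$ for some $c>0$, whereas $M_n>n\kappa^{-n}$ for infinitely many $n$. Thus,*
$$\limsup_{n\to\infty}\frac{M_n\kappa^n}{n}=1.$$

*(b) (Generalized PORTs) Fix $r>1$. The entropy rate $h_r=\lim_n E(-\ln p(\mathcal T_n))/n$ exists and is positive. Let $\xi_r$ be the positive solution of*
$$\int_0^1(e^{\xi y}-1)\,y^{-1-1/r}\,dy=r.$$
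*Then, as $n\to\infty$,*
$$\ln M_n\sim-\xi_rh_r\,\frac{n}{\ln n}.$$

**Remark 1.2.** For ordinary PORTs, $\xi_2\approx0.854$. A series for $h_r$ is given in (4.3). In part (a), the upper bound is sharp along a subsequence. For general $n$, we determine $M_n$ only up to a factor $O(n)$, and we do not know whether $M_n\kappa^n/n$ converges.

The remaining results concern recursive trees.

**Definition 1.3.** A shape $T$ of size $n$ is *heavy* if $p(T)>n\kappa^{-n}$.

By Theorem 1.1, the most likely shapes are heavy for infinitely many $n$. A typical recursive tree has root degree about $\ln n$ and height about $e\ln n$; see [10] for the latter. Heavy shapes are much flatter.

**Theorem 1.4.** *There is a constant $c>0$ such that, uniformly over heavy shapes of size $n\ge 2$, all branches have size $O(ne^{-c\sqrt{\ln n}})$ and the height is $O(\sqrt{\ln n})$. In particular, the root degree is $\Omega(e^{c\sqrt{\ln n}})$.*

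An observer of a rumor does not see the root. Let $\widetilde M_n$ be the largest probability of an unrooted unlabeled tree of size $n$.

**Theorem 1.5.** *For recursive trees,*
$$\limsup_{n\to\infty}\frac{\widetilde M_n\kappa^n}{n}=2.$$
*Given that the observed tree is the unrooted version of a heavy shape of size $n$, the maximizer of $R$ is the source with probability $1/2+o(1)$, uniformly as $n\to\infty$.*

No node of any tree with $n\ge2$ has posterior probability above $1/2$. For comparison, the unconditional detection probability tends to $1-\ln2$ [6].

Part (a) of Theorem 1.1 is proved in Section 2 and Theorem 1.4 in Section 3. Section 4 treats generalized PORTs, and Section 5 treats unrooted trees.

## 2 Recursive Trees

In this section, we prove part (a) of Theorem 1.1. We regard the choice of branches as a knapsack problem whose items are themselves solutions of the problem.

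For $x>0$, define the *gain* of a shape by
$$g_x(T)=|T|\ln x-\ln a(T).$$
An *item* is a pair $(B,k)$, where $B$ is a shape and $k\ge1$. It has size $|B|$ and gain $g_x(B)-\ln k$. A shape *uses* $(B,k)$ if at least $k$ of its branches equal $B$. Then (1.1) becomes
$$g_x(T)=\ln x-\ln|T|+(\text{total gain of the items used by }T).\tag{2.1}$$
Let $A\circ B$ be obtained by attaching $B$ as a new branch to the root of $A$. If $B$ has multiplicity $m$ among the branches of $A\circ B$, then
$$g_x(A\circ B)=g_x(A)+g_x(B)-\ln\Big(1+\frac{|B|}{|A|}\Big)-\ln m.\tag{2.2}$$
Finally, let $G_x(s)$ be the sum of the positive gains of all items of size at most $s$. It is finite and continuous in $x$.

**Lemma 2.1.** *If $\ln x+G_x(s)<\ln(s+1)$ for some integer $s\ge0$, then $x<\kappa$.*

*Proof.* By continuity, the assumption also holds for some $y>x$. We claim that $g_y(T)<0$ whenever $|T|>s$. By induction on $|T|$, the items of size above $s$ used by $T$ have negative gain. So (2.1) gives
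$$g_y(T)\le\ln y-\ln(s+1)+G_y(s)<0.$$
Hence $g_y$ is bounded above.

If $y>\kappa$, then some $T$ has $g_y(T)>\ln2$. By (2.2),
$$g_y(T\circ T)-\ln2=2\,(g_y(T)-\ln2),$$
and iterating makes $g_y$ unbounded. Therefore $x<y\le\kappa$. ∎

From now on, write $g=g_\kappa$ and $G=G_\kappa$, so that
$$p(T)=|T|\,\kappa^{-|T|}e^{g(T)}.$$
Thus $T$ is heavy if and only if $g(T)>0$. The definition of $\kappa$ and Lemma 2.1 give
$$g(T)\le\ln2\quad\text{for all }T,\qquad \ln\kappa+G(s)\ge\ln s\quad\text{for all real }s\ge1.\tag{2.3}$$

The first inequality says that $M_n\le2n\kappa^{-n}$. It also shows that the items of positive gain are exactly the pairs $(B,1)$ with $B$ heavy. By the second inequality, there are infinitely many heavy shapes. Hence $M_n>n\kappa^{-n}$ infinitely often.

**The Lower Bound.** List the heavy shapes as $H_1,H_2,\dots$, with sizes $s_1\le s_2\le\cdots$.

**Lemma 2.2.** *For all $k\ge0$, we have $s_{k+1}\le1+s_1+\dots+s_k$.*

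*Proof.* Suppose not. Then the heavy shapes of size below $s_{k+1}$ are exactly $H_1,\dots,H_k$. The shape $H=[H_1,\dots,H_k]$ is larger than each of these and smaller than $H_{k+1}$, so it is not heavy. However, (2.1) gives
$$0<g(H_{k+1})\le\ln\kappa-\ln s_{k+1}+\sum_{i\le k}g(H_i)<g(H),$$
a contradiction. ∎

By induction on $k$, every integer between $0$ and $s_1+\dots+s_k$ is therefore a subset sum of $s_1,\dots,s_k$. So for every $n$, there is a shape of size $n$ whose branches are distinct and heavy. By (2.1), its gain is at least $\ln\kappa-\ln n$. This proves $M_n\ge\kappa^{1-n}$.

**The Sharp Upper Bound.** For $s>0$, set
$$\omega(s)=\sup\{g(T):|T|\ge s\}\in(0,\ln2].$$
We will show that $\omega(s)\to0$. The idea is that a large shape with substantial gain has many variants with substantial gain, and the next lemma forbids this.

**Lemma 2.3.** *If $T_1,\dots,T_k$ are distinct shapes whose sizes are within a factor $2$ of each other, then $\sum_ig(T_i)\le\ln(4k)$.*

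*Proof.* Let $T_1$ be a smallest one, and attach the others to its root. They are larger than all branches of $T_1$, so each has multiplicity one. By (2.2), the resulting shape has gain
$$\sum_ig(T_i)-\ln\frac{\sum_i|T_i|}{|T_1|}\ge\sum_ig(T_i)-\ln(2k).$$
This is at most $\ln2$ by (2.3). ∎

**Proposition 2.4.** *There is an absolute constant $C$ with the following property. If $s\ge1$ and $\omega(s)\le\varepsilon\le\ln2$, then $\omega(s\varepsilon^{-C})\le0.9\varepsilon$.*

*Proof.* Put $\Lambda=\ln(1/\varepsilon)>0.36$ and $K=\Lambda/\varepsilon$. By Lemma 2.3, there is an absolute constant $C_0$ such that

$(\ast)$ any set of shapes with gains at least $\varepsilon/5$ and sizes within a factor $2$ of each other has at most $C_0K$ elements.

Suppose that $T$ has size $n\ge s\varepsilon^{-C}$ and $g(T)>0.9\varepsilon$, where $C$ will be chosen below. Let $t=\varepsilon n/10$. Call a shape $U$ *cheap* if $|U|\le t$ and $|g(U)|\le0.6\varepsilon$, and *rich* if $g(U)>0.6\varepsilon$. Every heavy shape of size at most $t$ is cheap or rich.

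*Step 1: there are at most $C_0K$ cheap shapes.* Let $U$ be cheap. If $U$ is a branch of $T$, delete one copy of it. By (2.2), the result has gain at least $g(T)-g(U)\ge0.3\varepsilon$. Otherwise form $T\circ U$, which has gain at least
$$g(T)+g(U)-|U|/n\ge0.2\varepsilon.$$
Different $U$ give different shapes, all with sizes in $[n-t,n+t]$. Now apply $(\ast)$.

*Step 2: rich shapes are plentiful.* Let $1\le y\le t$. Apply $(\ast)$ to the rich shapes with sizes in each interval $(y2^{-i-1},y2^{-i}]$. Together with Step 1, this shows that the heavy shapes of size at most $y$ have total size $O(Ky)$. The shape which has all of them as branches has gain at most $\ln2$. Hence, by (2.1),
$$\ln\kappa+G(y)\le\ln y+C_1\Lambda$$
for an absolute constant $C_1$.

Set $D=C_1+2C_0+1$, and assume that $s\le y$ and $y\varepsilon^{-D}\le t$. By (2.3),
$$G(y\varepsilon^{-D})-G(y)\ge(2C_0+1)\Lambda.$$
Cheap shapes contribute at most $C_0\Lambda$ to this difference. Each rich shape contributes at most $\omega(s)\le\varepsilon$. Consequently,

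$(\ast\ast)$ more than $C_0K$ rich shapes have their size in $(y,y\varepsilon^{-D}]$.

*Step 3: the difference of two rich shapes is cheap.* Choose $C$ so large that $1000\,\varepsilon^{-2D-2}\le\varepsilon^{-C}$ for all $\varepsilon\le\ln2$. Then $(\ast\ast)$ applies with $y=s$ and with $y=100s\varepsilon^{-D-1}$. The first choice gives a set $\mathcal B$ of more than $C_0K$ rich shapes. The second gives a rich shape $V$ with $|V|\le t$ and
$$s<|B|\le\varepsilon|V|/100\qquad(B\in\mathcal B).$$

Fix $B\in\mathcal B$. It is a branch of $V$, since otherwise $g(V\circ B)>1.2\varepsilon-0.01\varepsilon>\omega(s)$. Let $m\ge 1$ be its multiplicity, and let $V_j$ be $V$ with only $j$ copies of $B$ retained. By (2.2),
$$g(V_{j-1})=g(V_j)-g(B)+\ln j+\ln\frac{|V_j|}{|V_{j-1}|}.\tag{2.4}$$
If $m\ge3$, this gives $g(V_{m-1})>\ln3-0.4\varepsilon>\ln2$, which is impossible. Thus $m\le2$ and $|V_0|\ge0.98|V|\ge s$.

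If $m=2$, then (2.4) and $g(B)\le\ln2$ give $g(V_1)\ge g(V)$. So in either case, both $g(V_1)$ and $g(B)$ lie in $(0.6\varepsilon,\varepsilon]$. By (2.4) with $j=1$,
$$|g(V_0)|\le0.4\varepsilon+\varepsilon/98,$$
so $V_0$ is cheap. Different $B\in\mathcal B$ give different $V_0$, which contradicts Step 1. ∎

We iterate the proposition with $\varepsilon_j=0.9^j\ln2$, starting from $s=1$. This gives $\omega(\sigma_j)\le\varepsilon_j$, where
$$\ln\sigma_j=C\sum_{i<j}\ln(1/\varepsilon_i)=O(j^2).$$
Hence, for some $c>0$,
$$\omega(s)=O\big(e^{-c\sqrt{\ln s}}\big)\qquad(s\ge1).\tag{2.5}$$
Since $M_n\le n\kappa^{-n}e^{\omega(n)}$, the sharp upper bound follows.

**Numerical Bounds.** Take $x=1.9$. Applying (2.1) size by size, one finds that exactly thirteen shapes of size at most $13$ have $g_x>0$.

| Shape | Size | $a$ |
|---|---|---|
| $P_1$ = a single node | 1 | 1 |
| $P_2=[P_1]$ | 2 | 2 |
| $P_3=[P_2]$, $P_3'=[P_1,P_1]$ | 3 | 6 |
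| $P_4=[P_1,P_2]$ | 4 | 8 |
| $P_5=[P_1,P_1,P_2]$ | 5 | 20 |
| $[P_1,P_2,P_3]$, $[P_1,P_2,P_3']$ | 7 | 84 |
| $[P_1,P_2,P_4]$ | 8 | 128 |
| $[P_1,P_1,P_2,P_4]$ | 9 | 288 |
| $[P_1,P_2,P_3,P_4]$, $[P_1,P_2,P_3',P_4]$ | 11 | 1056 |
| $[P_1,P_2,P_4,P_5]$ | 13 | 4160 |

The check is short for sizes $9$ to $13$. All items other than the first copies of $P_1,P_2,P_4$ gain less than $0.045$ per node. So (2.1) forces these three to be branches, and at most five nodes remain to be placed.

All gains in the table are below $\ln2$. Only $P_1,P_2,P_3,P_3',P_4$ gain more than $0.043$ per node. Thus, if $T$ is a smallest shape outside the table with $g_x(T)>0$, and $n=|T|$, then (2.1) gives
$$g_x(T)\le\ln\frac{1.9^{14}}{576\,n}+0.043\,(n-14).$$
The right side is convex in $n$ and negative at $n=14$ and $n=35$. So the table is complete up to size $35$, and
$$\ln x+G_x(35)=3.571\ldots<3.583\ldots=\ln36.$$
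Lemma 2.1 yields $\kappa>1.9$.

Finally, the shape with the thirteen listed shapes as branches has $85$ nodes and $(2a)^{1/85}=1.935\ldots$. Hence $\kappa<1.94$, and part (a) is proved.

## 3 Heavy Recursive Trees

We now prove Theorem 1.4. Let $T$ be heavy, and let $T=T_0,T_1,T_2,\dots$ be the fringe subtrees along a path from the root to a leaf. Put $n_i=|T_i|$ and $q_i=n_{i+1}/n_i$. Since $T_i$ arises by attaching $T_{i+1}$ to a shape of size $n_i-n_{i+1}$, (2.2) gives
$$g(T_i)-g(T_{i+1})\le\omega(n_i-n_{i+1})+\ln(1-q_i).\tag{3.1}$$

The right side is at most $0$ if $q_i\ge1/2$. Otherwise it is at most $\omega(n_i/2)$, and the size is more than halved at this step. Summing (3.1) over the indices below $i$ and using $g(T_0)>0$, we obtain
$$g(T_i)\ge-\overline\omega(n_i),\qquad\text{where }\ \overline\omega(s)=\sum_{k\ge0}\omega(2^ks).$$
Since $\sqrt{x+y}\ge(\sqrt x+\sqrt y)/2$, the function $\overline\omega$ also satisfies (2.5), with $c/2$ in place of $c$. Returning to (3.1), we get
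$$q_i\le-\ln(1-q_i)\le\omega(n_i-n_{i+1})+\omega(n_{i+1})+\overline\omega(n_i).\tag{3.2}$$

The right side is bounded by an absolute constant. So $n_i-n_{i+1}$ is at least a fixed fraction of $n_i$. If $n_{i+1}\ge\sqrt{n_i}$, then all three terms on the right of (3.2) are $O(e^{-c'\sqrt{\ln n_i}})$ for some $c'>0$. Otherwise $q_i\le n_i^{-1/2}$. In both cases,
$$n_{i+1}=O\big(n_ie^{-c'\sqrt{\ln n_i}}\big).$$

For $i=0$, this is the claim about the branches. Moreover, as long as $n_i$ exceeds a suitable constant, it gives $\ln n_{i+1}\le\ln n_i-\frac{c'}2\sqrt{\ln n_i}$, and hence
$$\sqrt{\ln n_{i+1}}\le\sqrt{\ln n_i}-c'/4.$$
So the path has length $O(\sqrt{\ln n})$. This proves Theorem 1.4.

## 4 Generalized Plane-oriented Recursive Trees

In this section, we prove part (b) of Theorem 1.1. Constants may depend on $r$. Put $\alpha=1/r$.

Recall from [6] that a generalized PORT is an ordered increasing tree drawn with probability proportional to $\prod_u\phi_{d(u)}$, where $d(u)$ is the out-degree and
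$$\phi(z)=\sum_k\phi_kz^k=(1-z)^{1-r}.$$
The total weight of the trees of size $n$ is $n!\,r^nb_n$, where
$$b(z)=\sum_{n\ge1}b_nz^n=1-(1-z)^\alpha.$$
We have $\sum_nb_n=1$ and $b_n\sim\beta n^{-1-\alpha}$ for a constant $\beta>0$. Also, $\phi_k$ is of order $(k+1)^{r-2}$.

Set $W(T)=b_{|T|}\,p(T)$. If $T$ has root degree $k$ and distinct branches $B_i$ with multiplicities $m_i$, then decomposing at the root gives
$$W(T)=\frac{\alpha\,\phi_k}{|T|}\cdot\frac{k!}{\prod_im_i!}\,\prod_iW(B_i)^{m_i}.\tag{4.1}$$
Because the weights are products, disjoint fringe subtrees of $\mathcal T_n$ are, given their positions and sizes, independent generalized PORTs.

**The Entropy Rate.** We use the following known result.

**Lemma 4.1** (Fuchs [5]; see also [11, Lemma 3]). *Let $Z_{n,j}$ be the number of fringe subtrees of size $j<n$ in $\mathcal T_n$. Then $\mathrm{Var}\,Z_{n,j}=O(n/j^2)$ and*
$$EZ_{n,j}=(n-\alpha)\mu_j,\qquad\mu_j=\frac{1-\alpha}{(j+1-\alpha)(j-\alpha)}.$$

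Let $X_{n,j}$ be the number of branches of size $j<n$ in $\mathcal T_n$, and put $\lambda=n^\alpha j^{-1-\alpha}$. We have $\phi'(b(z))=(r-1)/(1-z)$ and $\phi''(b(z))=r(r-1)(1-z)^{-1-\alpha}$. Marking one branch, as in [6], or two branches gives
$$EX_{n,j}=\frac{(1-\alpha)b_j}{nb_n}=O(\lambda),\qquad EX_{n,j}(X_{n,j}-1)=\frac{\alpha b_j^2}{nb_n}[z^{n-1-2j}]\phi''(b(z))=O(\lambda^2).\tag{4.2}$$
In particular, the expected root degree is $O(n^\alpha)$.

**Lemma 4.2.** *There is a constant $h=h_r>0$ such that $-\ln p(\mathcal T_n)/n\to h$ in $L^1$.*

*Proof.* Let $e^{-f(T)}$ be the factor in front of $\prod_iW(B_i)^{m_i}$ in (4.1). Then
$$-\ln p(T)=\ln b_{|T|}+\sum_uf(T_u).$$
We have $|f(T)|=O((k+1)\ln(2|T|))$, where $k$ is the root degree. Hence $E|f(\mathcal T_j)|=O(j^\alpha\ln(2j))$.

For fixed $j$, Lemma 4.1 and conditional independence show that the terms with $|T_u|=j$, divided by $n$, converge in $L^1$ to $\mu_jEf(\mathcal T_j)$. The terms with $|T_u|>J$, divided by $n$, have $L^1$ norm
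$$O\Big(\sum_{j>J}j^{\alpha-2}\ln j+n^{\alpha-1}\ln n\Big).$$
So the convergence holds with
$$h=\sum_{j\ge1}\mu_j\,Ef(\mathcal T_j).\tag{4.3}$$

It remains to prove that $h>0$. Call a node *ambiguous* if it has a sibling whose fringe subtree has the same size as its own. Fix $L\ge3$, so that $M_L<1$. Let $Y(T)$ count the nodes $u$ with $|T_u|=L$ such that neither $u$ nor any ancestor of $u$ is ambiguous.

By conditional independence, $p(T)\le\prod p(B)$, where $B$ runs over the branches whose size occurs only once. Induction gives
$$p(T)\le M_L^{Y(T)}.\tag{4.4}$$

Choose $\theta\in(0,1)$ with $\alpha(1+\theta)<1$. By (4.2), the expected number of ambiguous children of the root with fringe size $j$ is $O(\min(\lambda,\lambda^2))=O(\lambda^{1+\theta})$. Now sum over the fringe size $N$ of the parent. The expected number of ambiguous nodes of fringe size $j$ in $\mathcal T_n$ is
$$O\Big(j^{-(1+\alpha)(1+\theta)}\Big(n\sum_{N>j}N^{\alpha(1+\theta)-2}+n^{\alpha(1+\theta)}\Big)\Big)=O(nj^{-2-\theta}).$$
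The subtree of such a node is distributed as $\mathcal T_j$. For $j>L$, it contains on average at most $j\mu_L$ fringe subtrees of size $L$. Therefore, for $n>L$,
$$EY(\mathcal T_n)\ge(n-\alpha)\mu_L-O(nL^{-2-\theta})-O\Big(n\mu_L\sum_{j>L}j^{-1-\theta}\Big),$$
with constants independent of $L$. For large fixed $L$, this is at least $n\mu_L/2$. Now (4.4) gives $h>0$. ∎

Define
$$F(\zeta)=\int_0^1(e^{\zeta y}-1)y^{-1-\alpha}\,dy-r.$$
This function increases from $-r$ to $\infty$ on $[0,\infty)$, and its zero is $\xi_r$. We have $\sum_{j>L}b_j\sim\beta rL^{-\alpha}$. Approximating $\sum_{j\le L}b_j(e^{\zeta j/L}-1)$ by an integral, we obtain for fixed $\zeta>0$ and $L\to\infty$,
$$\sum_{j\le L}b_je^{\zeta j/L}=1+(\beta F(\zeta)+o(1))L^{-\alpha}.\tag{4.5}$$

**The Upper Bound.** A shape of size $n$ has at most $n$ different fringe subtrees. So it misses almost all typical shapes of each size beyond about $(\ln n)/h$. A cutoff of this kind is also used to count distinct fringe subtrees; see [11].

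Fix $0<\zeta<\xi_r$ and $\eta>0$. Put
$$L=\lceil(1+\eta)(\ln n)/h\rceil,\qquad\delta=\zeta/L,\qquad\gamma=\beta|F(\zeta)|/3,$$
and fix an integer $K\ge2\gamma^{-r}$. Let $T$ be any shape of size $n$, and let $\mathcal S$ be the set of shapes of its fringe subtrees, including $T$ itself. Define
$$y(N)=\sum_{U\in\mathcal S,\ |U|\le N}W(U)e^{\delta|U|}.$$

With $h'=h/(1+\eta/2)$, Lemma 4.2 gives, uniformly in $j>L$ and in $T$,
$$P(\mathcal T_j\in\mathcal S)\le P\big(p(\mathcal T_j)>e^{-h'j}\big)+ne^{-h'j}=o(1).$$
So the sizes in $(L,KL]$ contribute $o(L^{-\alpha})$ to $y(KL)$. By (4.5), we have $y(KL)\le1-2\gamma L^{-\alpha}$ for large $n$.

We claim that $y(N)\le1-\gamma L^{-\alpha}$ for all $N\ge KL$. Let $N>KL$, and assume the claim for $N-1$. The branches of a shape in $\mathcal S$ are again in $\mathcal S$. Hence (4.1) and the multinomial theorem give, for large $n$,
$$y(N)-y(KL)\le\frac{\alpha e^\delta}{KL}\,\phi(y(N-1))\le\frac{2}{KL}(\gamma L^{-\alpha})^{1-r}=\frac{2\gamma^{1-r}}{K}L^{-\alpha}\le\gamma L^{-\alpha}.$$
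This proves the claim.

In particular, $W(T)e^{\delta n}\le1$. Thus $M_n\le e^{-\delta n}/b_n$, and
$$\ln M_n\le-\Big(\frac{\zeta h}{1+\eta}+o(1)\Big)\frac n{\ln n}.\tag{4.6}$$

**The Lower Bound.** As in Olsson's argument for plane trees [9], we exploit the many ways of ordering a large collection of small subtrees. Fix $\zeta>\xi_r$ and $\eta\in(0,1)$. Put $L=\lfloor(1-\eta)(\ln n)/h\rfloor$ and
$$\mathcal S=\{U:\ |U|\le L,\ p(U)\ge n^{-1+\eta/2}\}.$$
Then $|\mathcal S|\le Ln^{1-\eta/2}$.

Let $j\le L$. There are at most $4^j$ shapes of size $j$. So if $j\le(\ln n)/4$, then $P(\mathcal T_j\notin\mathcal S)\le4^jn^{-1/2}\le n^{-1/10}$. For the remaining $j$, Lemma 4.2 gives $P(\mathcal T_j\notin\mathcal S)=o(1)$ uniformly, and their $b_j$ sum to $O(L^{-\alpha})$. By (4.5), for large $n$,
$$\sum_{U\in\mathcal S}W(U)e^{\zeta|U|/L}=1+(\beta F(\zeta)+o(1))L^{-\alpha}>1.$$
Since $\sum_{U\in\mathcal S}W(U)<1$, there is a $\delta\in(0,\zeta/L)$ for which $W(U)e^{\delta|U|}$ is a probability distribution on $\mathcal S$.

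Let $U_1,U_2,\dots$ be independent samples from it. Their sizes are at most $L$, and equal $1$ with probability at least $\alpha$. The partial sums of the sizes must enter $[n-L,n-1]$, so they hit $n-1$ with probability at least $\alpha^L$. By (4.1), the shapes of size $n$ with all branches in $\mathcal S$ have total $W$-weight
$$\frac\alpha n\,e^{-\delta(n-1)}\sum_{k<n}\phi_k\,P(|U_1|+\dots+|U_k|=n-1)\ge e^{-\delta n}n^{-O(1)}.$$

Such a shape is determined by the multiplicities of its branches. So there are at most $n^{|\mathcal S|}=e^{o(n/\ln n)}$ of them. Since $p\ge W$, we conclude that
$$\ln M_n\ge-\Big(\frac{\zeta h}{1-\eta}+o(1)\Big)\frac n{\ln n}.\tag{4.7}$$
Letting $\zeta\to\xi_r$ and $\eta\to0$ in (4.6) and (4.7) proves part (b).

## 5 Unrooted Trees

We return to recursive trees and prove Theorem 1.5. Let $\Gamma$ be an unrooted tree of size $n\ge2$, and write $R(v)=R(v,\Gamma)$. A rooted version $T$ of $\Gamma$ arises from exactly $|\mathrm{Aut}\,\Gamma|/|\mathrm{Aut}\,T|$ nodes. Hence the probability of observing $\Gamma$ is
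$$P(\Gamma)=\frac{\sum_vR(v)}{(n-1)!\,|\mathrm{Aut}\,\Gamma|}.\tag{5.1}$$
The posterior probability of $v$ is proportional to $R(v)$, as observed by Crane and Xu [2].

Let $o$ maximize $R$, and put $T=\Gamma^o$. If $u$ has parent $u'$ in $T$, then $R(u)/R(u')=|T_u|/(n-|T_u|)$. Therefore $Q(u)=\sum_{v\in T_u}R(v)/R(u')$ satisfies
$$Q(u)=\frac{|T_u|}{n-|T_u|}\Big(1+\sum_{w\text{ child of }u}Q(w)\Big).$$
Fix $\eta\in(0,1/4)$. The recurrence gives
$$Q(u)\ge\frac{|T_u|}{n-1},\qquad\text{and}\qquad Q(u)\le\frac{|T_u|}{(1-2\eta)n}\ \text{ if }|T_u|\le\eta n,\tag{5.2}$$
where the second bound follows by induction on $|T_u|$. The first bound shows that $\sum_vR(v)\ge2R(o)$. So no posterior probability exceeds $1/2$.

Suppose that $\Gamma$ is the unrooted version of a large heavy shape. By Theorem 1.4, the branches of that shape have size $o(n)$. Its root is thus the unique maximizer $o$ and is fixed by $\mathrm{Aut}\,\Gamma$. By (5.2),
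$$\sum_vR(v)=(2+o(1))R(o).$$
This proves the claim about detection. By (5.1), it also gives $P(\Gamma)\ge2p(T)>2n\kappa^{-n}$, so the upper limit in the theorem is at least $2$.

For the reverse inequality, let $\Gamma$ be arbitrary. Call $u$ *big* if $|T_u|>\eta n$. The big nodes form a subtree containing $o$; let $k$ be their number. Deleting the edges between them splits $\Gamma$ into shapes $A_u$, one rooted at each big node $u$. Put $x_u=|A_u|/n$ and, for big $v$,
$$\pi(v)=\prod_{u\text{ big}}\frac{|A_u|}{|\Gamma^v_u|}.$$
Since $|\mathrm{Aut}\,\Gamma|\ge\prod_u|\mathrm{Aut}\,A_u|$, we have
$$\frac{R(v)}{(n-1)!\,|\mathrm{Aut}\,\Gamma|}\le\frac{n\,\pi(v)}{\prod_ua(A_u)}.$$
Moreover, (5.2) gives $\sum_{w\in A_v}R(w)\le2R(v)/(1-2\eta)$. Inserting both bounds into (5.1) yields
$$P(\Gamma)\le\frac{2n\kappa^{-n}}{1-2\eta}\,\Delta,\qquad\Delta=\exp\Big(\sum_{u\text{ big}}g(A_u)\Big)\sum_{v\text{ big}}\pi(v).\tag{5.3}$$

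We need two estimates. First, give the big nodes independent exponential clocks with rates $x_u$. By memorylessness, $\pi(v)$ is the probability that the clock values increase along all paths leading away from $v$. These events are disjoint, so $\sum_v\pi(v)\le1$.

Second, for big $u$ and $v$, the size $|\Gamma^v_u|$ either equals $|T_u|$ or is at least $n/2$. In both cases it exceeds $\eta n$. Together with $g\le\ln2$ and the arithmetic-geometric mean inequality, this gives
$$\Delta\le k\,(2/\eta)^k\prod_ux_u\le k\Big(\frac2{\eta k}\Big)^k.$$

Thus $\Delta\le1$ if $k$ exceeds some $k_0(\eta)$. If $k\le k_0$ and some $x_u\le n^{-1/2}$, then $\Delta=o(1)$. In the remaining case, the first estimate and (2.5) give
$$\Delta\le e^{k_0\omega(\sqrt n)}=1+o(1).$$
By (5.3), $\limsup_n\widetilde M_n\kappa^n/n\le2/(1-2\eta)$. Letting $\eta\to0$ completes the proof of Theorem 1.5.
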